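# Sharp Randomized Bounds for Finding Connected Components of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ known vertices is hidden behind an oracle that, given a vertex set $S$, returns the union of the components meeting $S$. Shi and West showed that finding $k$ components takes $\Theta(\min\{k,\log k+\lambda\})$ expected queries, where $\lambda=\log\log n$. We determine the leading term for randomized algorithms that never err and are given the upper bound $k$. As $k\to\infty$, it is $\log k+f(k/\lambda)\lambda$, for a concave function $f$ that can be approximated to any precision by linear programming. For $k\le\lambda/3$, querying one vertex at a time is optimal to within $o(1)$ queries. For $k/\lambda\to\infty$, the leading term is attained by an algorithm that does not know $k$ and uses at most $\log k+\lambda+3$ expected queries. When $k/\lambda$ tends to a constant that is at least $1$, the optimum is smaller than $\min\{k,\log k+\lambda\}$ by a constant factor.

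## 1 Introduction

Let $G$ be an undirected graph whose vertex set $V$ is known and whose edges are hidden, and let $n=|V|$. A *query* is a set $S\subseteq V$. Its answer $Q(S)$ is the union of the components of $G$ that meet $S$. The task is to determine the vertex sets of the components with few adaptive queries. This models the diagnosis of short faults in a wiring network: a test drives some of the nets, and the signal appears on every net shorted to one of them.

Shi and West [7] proved that for graphs with $k$ components the deterministic complexity is $\Theta(\min\{k,\log n\})$ and the randomized complexity is $\Theta(\min\{k,\log k+\lambda\})$. Here and below $\lambda=\log\log n$, and $\log$ has base 2. The analysis of their randomized algorithm gives $4\log k+2\lambda+O(1)$ queries. Their lower bound is the larger of $\log k$ and an unspecified multiple of $\min\{k,\lambda\}$. The journal version [8] states the same orders of growth, and we know of no work that determines the constants. Recent papers on learning partitions and graphs use different oracles, which count the classes meeting a query or describe the partition induced on it [1, 2, 4].

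For $2\le k\le n$, let $q(n,k)$ be the least worst-case expected number of queries of a randomized algorithm that is always correct on $n$-vertex graphs with at most $k$ components. Our main result (Theorem 11) is that
$$q(n,k)=\log k+f(k/\lambda)\,\lambda+o(\lambda)+O(\log\log k) \tag{1}$$
as $n\to\infty$, uniformly in $k$. The function $f$ is concave and nondecreasing. It satisfies $f(\kappa)=\kappa$ for $\kappa\le1/3$, it is always less than $1$, and $1-f(\kappa)=(\log\kappa)^{-\Theta(1)}$ for large $\kappa$. Table 1 lists the bounds by range.

**Table 1.** The randomized complexity as $n\to\infty$.

| Range | $q(n,k)$ |
|---|---|
| all $k$ | at most $\log k+\lambda+3$ |
| $2\le k\le\lambda/3$ | $k-1-O(1/\lambda)$ |
| $k/\lambda\to\kappa\in(0,\infty)$ | $(f(\kappa)+o(1))\lambda$ |
| $k/\lambda\to\infty$ | $(1+o(1))(\log k+\lambda)$ |

As in [7], the algorithm for the first and last rows is not given $k$. The algorithms for the middle rows use $k$. All lower bounds hold when $k$ is given, and hence also when it is not. We do not have a closed form for $f$, and we do not know whether the last term of (1) can be dropped for $k\le\sqrt n$.

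From [7] we take the halving procedure, the bound $\log k$, and the idea of hard inputs whose component sizes lie on many scales. Binary search on the exponent of a sample size appears in Willard's selection protocol [9]. Cohen [3] used the first element in a random order to estimate the size of a set. We use the minimax theorem in the manner of Yao [10]. The new step is a reduction in both directions between the graph problem and a search game on the line of scales.

## 2 Randomized Algorithm

A *block* is a set known to be a union of components. For a block $Z$ we have $Q(S)\cap Z=Q(S\cap Z)$. One query can therefore carry a separate question for each block of a partition.

We use the following fact [7, Theorem 1]. Suppose $V$ is partitioned into blocks $Z_j$, each with a known *chosen subset* $R_j$ satisfying $Q(R_j)=Z_j$. Then $\lceil\log\max_j|R_j|\rceil$ queries find the components. Indeed, querying half $R'$ of a chosen subset $R$ replaces $(Z,R)$ by $(Q(R'),R')$ and $(Z-Q(R'),R-Q(R'))$. We call this *halving*.

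List the vertices in uniformly random order $v_1,\dots,v_n$. The *level* of $v_i$ is $\lfloor\log i\rfloor$, which lies between $0$ and $L=\lfloor\log n\rfloor$. The level of a component is the least level of its vertices. If we query the vertices of level at most $x$ in a block, the answer consists of the components of level at most $x$ in that block.

**Algorithm** 1.
**Input:** The vertex set $V$.
**Output:** The components of $G$.
**Method:**
1: Order $V$ at random. Start with the block $V$ and the range of levels $[0,L]$.
2: **While** some block has a range of more than one level,
3: $\quad$ bisect the ranges of all blocks with one query.
4: Let $Z_j$ be the block of level $j$, and let $R_j$ be its set of vertices of level $j$.
5: Apply halving to the pairs $(Z_j,R_j)$.
**End of Algorithm.**

Each component in $Z_j$ meets $R_j$, so the output is correct.

**Lemma 1.** *If $G$ has at most $k$ components, then $E[\sum_j|R_j|]\le2k$.*

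*Proof.* Fix a component $C$. If $v_i$ belongs to $C$ and to a chosen subset, then $C$ contains none of $v_1,\dots,v_{\lfloor i/2\rfloor}$. By symmetry, the probability that $C$ contains $v_i$ and none of these vertices equals the probability that the first vertex of $C$ is in position $\lfloor i/2\rfloor+1$. Each position arises from at most two values of $i$. Thus $C$ contributes at most $2$ to the expectation. □

**Theorem 2.** *On a graph with $n\ge2$ vertices and at most $k$ components, Algorithm 1 uses at most $\log k+\lambda+3$ expected queries. It exceeds this number by more than $s$ with probability at most $2^{-s}$.*

*Proof.* Lines 2–3 use at most $\lceil\log(L+1)\rceil\le\lambda+1$ queries. Line 5 uses at most $1+\log\sum_j|R_j|$, whose expectation is at most $\log k+2$ by Lemma 1 and Jensen's inequality. Markov's inequality gives the tail bound. □

## 3 Improved Algorithm

Algorithm 1 ignores some information: the first vertex of a block reveals the least level of a component in that block. The following game describes how this can be used.

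The *cutting game* is played on cells $0,\dots,B-1$, among which a nonempty set $Y$ is hidden. Initially the cells form one interval. In each round the player may cut each current interval once, where a cut at $x$ separates $x$ from $x+1$. The *head* of an interval is its least point of $Y$. At all times the player sees the head of every interval, or sees that it has none.

A point $t\in Y$ is *settled* when it is both the head and the right end of its interval. Let $\tau(t)$ be the number of rounds until this happens. From any position, bisection settles all points within $\lceil\log B\rceil$ rounds.

Write $x\wedge y=\min\{x,y\}$. For a distribution $\mu$ on pairs $(Y,t)$, where the *target* $t\in Y$ is also hidden, put
$$\operatorname{val}_T(\mu)=\min E_\mu[\tau(t)\wedge T].$$
The minimum is over deterministic strategies, and randomized strategies can do no better. For integers $b\ge2$ and reals $m\ge1$, $\kappa\ge0$, define
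$$g_b(m)=\max\{\operatorname{val}_{b^2}(\mu):\ \mu\text{ is on }2^b\text{ cells},\ E_\mu|Y|\le m\},\qquad f_b(\kappa)=\frac{g_b(1+\kappa b)}{b}.$$
The number $g_b(m)$ is the value of a finite linear program. Since $\operatorname{val}_T$ is a minimum of linear functions of $\mu$, both $g_b$ and $f_b$ are concave and nondecreasing. Bisection shows that $0\le f_b\le1$.

**Theorem 3.** *Fix $b\ge2$. Uniformly for $2\le k\le\lambda^2$,*
$$q(n,k)\le\bigl(f_b(k/\lambda)+1/b\bigr)\lambda+o(\lambda).$$

*Proof.* Let $N=\lceil\log(L+1)/b\rceil$ and $m=1+k/N$. By concavity there is $\alpha\ge0$ such that $g_b(m')\le g_b(m)+\alpha(m'-m)$ for all $m'\ge1$. So against each $\mu$, some deterministic strategy has $E_\mu[\tau(t)\wedge b^2]-\alpha E_\mu|Y|\le g_b(m)-\alpha m$. By the minimax theorem, one randomized strategy satisfies this for every pair $(Y,t)$.

Run that strategy for $b^2$ rounds and then bisect. The resulting strategy $\mathcal S$ has $\tau(t)\le b^2+b$ and
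$$E[\tau(t)]\le(1+1/b)\bigl(g_b(m)+\alpha(|Y|-m)\bigr)\quad\text{for all }(Y,t). \tag{2}$$

We replace lines 2–3 of Algorithm 1. Fix the vertex order, and write the levels of the components with $N$ digits in base $2^b$. For each proper prefix $p$ that occurs, let $Y_p$ be the set of digits that follow it. As soon as the components with prefix $p$ form a separate block, play an independent copy of $\mathcal S$ on $Y_p$. A cut is made by querying the vertices of a block up to the appropriate level, and heads are read from the first vertices of blocks. A settled digit yields the block of a longer prefix, whose game then starts. All active games share one query per round.

The time to isolate a given level is a sum of $N$ independent variables in $[0,b^2+b]$, one for each of its proper prefixes. At most $k$ levels occur, so these prefixes satisfy $\sum_p(|Y_p|-1)\le k$, that is, $\sum_p|Y_p|\le Nm$. By (2), the expected time is at most $(1+1/b)Ng_b(m)$.

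By Hoeffding's bound on moment generating functions [5], taking the maximum over at most $k$ levels adds at most $(b^2+b)\sqrt{(N\ln k)/2}=o(\lambda)$ to the expectation. Halving adds at most $\log k+2=o(\lambda)$. Finally, $\lambda/b\le N\le\lambda/b+2$, so $g_b(m)\le bf_b(k/\lambda)$ and the theorem follows. □

We next show that when $|Y|=O(b)$, the player can beat bisection by a constant factor. A head that is unusually close to the left end of its interval is weak evidence that the target is also on the left. The strategy moves a cut slightly in response.

**Lemma 4.** *There is a constant $W_0$ such that, for all integers $W\ge W_0$ and $b\ge2$, some randomized strategy on $2^b$ cells satisfies*
$$E[\tau(t)]\le b-\frac{b}{900W^3}+2^{-W}|Y|+18W\quad\text{for all }(Y,t).$$

*Proof.* Put $M=16W$ and $\eta=1/M$. Each interval $I$ that has a head carries a real *frame* $(u,u+\ell]\supseteq I$, initially $(-1,2^b-1]$. Splitting the frame at a real point $z$ takes one round. We cut $I$ at $\lfloor z\rfloor$ if this cut is inside $I$, and each resulting interval continues with the part of the frame containing it. The strategy repeats the following *phase*.

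1. Put $\ell_0=\ell/(2^W-1)$ and $\ell_i=2^{-i}\ell_0$. Choose $\xi\in[0,\ell_0)$ and $i\in\{0,\dots,M-1\}$ uniformly and independently. Enlarge the frame to $(u-\xi,\,u-\xi+2^W\ell_0]$.
2. Bisect the frame $W+i$ times, obtaining $(z,z+\ell_i]$. Let $\gamma$ be the distance from $z$ to the head, and put $\theta=(\eta/W)\min\{\log(\ell_i/\gamma),W\}$.
3. Split the frame at $z+(1-\theta)\ell_i/2$.

Follow the interval containing $t$. If a phase takes $r$ rounds and changes the frame length from $\ell$ to $\ell'$, its *gain* is $\Gamma=\ln(\ell/\ell')-r\ln2$. We bound $E[\Gamma]$ conditionally on the earlier phases.

Given $i$, the random shift makes $D=t-z$ uniform on $(0,\ell_i]$. The number $\gamma=\gamma(D)$ is the distance from $t-D$ to the next point of $Y\cap I$, where $I$ is the interval at the start of the phase. This function of $D$ does not depend on $i$. Write $\theta=\theta_i(D)\in[0,\eta]$, and let $A_i$ be the mean of $\theta_i$ on $(0,\ell_i]$.

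Step 1 loses at most $2^{1-W}$. Step 3 gains $-\ln(1-\theta)\ge\theta$ if $t$ is in the left part, and $-\ln(1+\theta)\ge-\theta$ otherwise. The probability that $t$ is in the left half but not in the left part is at most $\eta/2$. Given $i$, the expected gain of step 3 is therefore at least
$$\bigl(\text{mean of }\theta_i\text{ on }(0,\ell_{i+1}]\bigr)-A_i-\eta^2. \tag{3}$$

On $(0,\ell_{i+1}]$ we have $\theta_i\ge\theta_{i+1}$, and the difference equals $\eta/W$ wherever $\gamma(D)\ge2^{-W}\ell_i$. Let $\nu_i$ count the points $y\in Y$ with $t-y\in(\ell_{i+2},\ell_{i+1}]$. Within $(\ell_{i+2},\ell_{i+1}]$, the set where $\gamma(D)<2^{-W}\ell_i$ has length at most $(\nu_i+1)2^{-W}\ell_i$. Hence (3) is at least
$$A_{i+1}-A_i+\frac{\eta}{W}\Bigl(\frac12-(\nu_i+1)2^{1-W}\Bigr)-\eta^2 .$$
When we average over $i$, the terms $A_i$ telescope. With $\nu=\sum_{i<M}\nu_i$ and $W$ large,
$$E[\Gamma]\ge\frac{\eta}{2W}-\frac{\eta}{M}-\eta^2-2^{2-W}-\frac{2^{-W}\nu}{8M}\ge\frac1{50W^2}-\frac{2^{-W}\nu}{8M}.$$

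Stop after the first phase that leaves a frame of length at most $1$. Then $t$ is settled. Each phase shrinks the frame by a factor between $2$ and $2^{18W}$, so there are between $b/(18W)$ and $b$ phases. The range $(\ell_{M+1},\ell_1]$ has ratio $2^M$, so each point of $Y$ is counted by $\nu$ in at most $M$ phases. The expected total gain is thus at least $b/(900W^3)-2^{-W}|Y|/8$. The number of rounds is at most $b+18W-\sum\Gamma/\ln2$, which proves the lemma. □

## 4 Lower Bounds

Before it stops, a correct algorithm must receive, for every two components, an answer containing exactly one of them. Otherwise merging the two would change no answer. Consequently, if $K$ components have not yet been separated from one another, at least $\log K$ further queries are needed. This is the argument of [7, Theorem 6]. In particular, $q(n,k)\ge\log k$.

We must show that arbitrary queries are essentially no stronger than cuts. To do this, we displace the hidden points at random so that cuts rarely come close to them.

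Given a line of $B$ cells, form a *refined line* by replacing each cell with $J$ consecutive *slots* of $w$ cells each. For each original cell $j$, choose one of its slots uniformly and independently, and let $p_j$ be the first cell of that slot. Put $Y^*=\{p_y:y\in Y\}$.

A strategy on the refined line, played against $Y^*$, *induces* a randomized strategy against $Y$. The induced strategy chooses the slots itself and represents each refined interval $I$ by $\{j:p_j\in I\}$. The heads in the two games determine each other.

A cut *splits* a slot if it separates two cells of that slot. Suppose the chosen slot of $y\in Y$ is split in some round. If $p_y$ was a head at the start of that round, then $y$ is now settled in the induced game. If $p_y$ was not a head, we say that an *accident* occurs at $y$.

**Lemma 5.** *For every strategy on the refined line and every fixed $Y$ and $y\in Y$, an accident occurs at $y$ in the first $T$ rounds with probability at most $T/J$.*

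*Proof.* If $y=\min Y$, then $p_y$ is always a head. Otherwise let $y'$ be the preceding point of $Y$, and fix all random choices except the slot of $y$. As long as $p_y$ is not a head, it lies in the interval of $p_{y'}$, and the play agrees with the play against $Y^*-\{p_y\}$. The latter play does not depend on the slot of $y$. In $T$ rounds it cuts the interval of $p_{y'}$ at most $T$ times, and these cuts split at most $T$ slots. □

**Lemma 6.** *Let $T\ge\max\{2,\log k\}$ and $m\le\min\{T,k-1\}$ be positive integers, and suppose $13BT^5\le\log n$. If $\mu$ is a distribution on $B$ cells with $|Y|\le m$ always, then*
$$q(n,k)\ge\operatorname{val}_T(\mu)-1+\log(k-m+1)-4/T.$$

*Proof.* Let $d=\lceil\log(3kT^3)\rceil$, $w=3d+2$ and $J=T^4$. Then $w\le13T$, so the refined line has $H=BJw\le\log n$ cells.

*The graph.* Draw $(Y,t)$ from $\mu$ and choose the slots. Give each vertex $v$ the height $h(v)=\min Y^*+X_v$, where the $X_v$ are independent nonnegative integers with $\Pr[X_v\ge j]=2^{-j}$. The *class* of $p\in Y^*$ consists of the vertices with $p\le h(v)<p^+$, where $p^+$ is the next point of $Y^*$, or $\infty$.

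Each class is one component, except for the class of $p_t$. Its vertices are assigned independently and uniformly to $K=k-|Y|+1\ge2$ components. A vertex lies in any specified one of the $k$ components with probability at least $2^{w-H}/(2k)$. So the probability that some component is empty is at most $k\exp(-2^w/(2k))\le k2^{-d}$.

*The ideal run.* From a correct algorithm $\mathcal A$ we construct a strategy on the refined line. The strategy generates the $X_v$ and the coins of $\mathcal A$ itself. It sees $\min Y^*$ at the start, so it knows all heights. An interval with head $a$ corresponds to the block $Z=\{v:a\le h(v)<a'\}$, where $a'$ is the next head, or $\infty$.

When $\mathcal A$ asks a query $S$, consider each block $Z$ with $s=|S\cap Z|\ge1$, and put
$$x=a+\lfloor\log s\rfloor+d.$$
Cut the interval at $x$, unless $x$ is at or beyond its right end. The *ideal answer* in $Z$ is the union of the classes in $Z$ with $p\le x$. The new heads determine this set. If $s=0$, make no cut and give the empty answer in $Z$. Return the ideal answers to $\mathcal A$. If $\mathcal A$ has stopped or has received an impossible sequence of answers, treat its further queries as empty.

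*Comparison with the true answers.* Fix $Y$, $t$, the slots, the coins of $\mathcal A$, and the ideal answers so far. These answers specify only the block of each vertex. The vertices therefore remain independent, and a vertex of $Z$ lies in a class $p$ of that block with probability
$$\frac{2^{-p}-2^{-p^+}}{2^{-a}-2^{-a'}}\in\bigl[2^{a-p-1},\,2^{a-p+1}\bigr].$$
Let $C$ be a component in this class, and suppose $s\ge1$. In each of the following cases the ideal answer is wrong about $C$ with probability at most $2^{1-d}$.

- If $p>x$, then $S$ meets $C$ with probability at most $s2^{a-p+1}\le2^{1-d}$.
- If $p\le x-w+1$, then $S$ misses $C$ with probability at most $\exp(-s2^{a-p-1}/k)\le\exp(-2^d)$.
- If $p=a\ne p_t$, then a vertex of $Z$ lies outside $C$ with probability at most $2^{a-p^+}\le2^{-w}$. So $S$ misses $C$ with at most this probability.

In the remaining case, $p\le x<p+w-1$, and either $p=p_t$ or $p$ is not a head. If a cut is made at $x$, it splits the slot of $p$. If no cut is made, the right end of the interval lies in $[p,x]$, so an earlier cut split that slot. Heads remain heads. The remaining case therefore implies that, by the current round, an accident has occurred or the slot of $t$ has been split.

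*Counting queries.* Call the outcome *good* if no component is empty and the first $T$ ideal rounds contain no accident and no error of the three listed kinds. By Lemma 5, the outcome fails to be good with probability at most
$$mT/J+kT2^{1-d}+k2^{-d}\le2/T^2.$$

Let $\sigma$ be the first ideal round that splits the slot of $t$, or $\infty$ if there is none. On a good outcome, the ideal and true runs agree for $(\sigma-1)\wedge T$ queries. These queries do not separate any of the $K$ components in the class of $p_t$. Moreover, if $\sigma\le T$, then $\tau(t)\le\sigma$ in the induced game.

So on a good outcome $\mathcal A$ makes at least $(\tau(t)\wedge T)-1+\log(k-m+1)$ queries. This expression never exceeds $2T$, so discarding the other outcomes lowers its expectation by at most $4/T$. □

For small $k$ we use a distribution under which a cut that tries to pass several points at once is at least as likely to pass all of them and be wasted.

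**Lemma 7.** *Let $1\le m\le\lambda/3$, $B=\lceil2^{0.99\lambda}\rceil$ and $T=\lceil\lambda^3\rceil$, with $n$ large. Some distribution $\mu$ on $B$ cells has $|Y|\le m$ always and $\operatorname{val}_T(\mu)\ge m-O(1/\lambda)$.*

*Proof.* Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Put
$$y_1=0,\qquad\delta_0=1,\qquad\delta_i=\tfrac38U_i\delta_{i-1},\qquad y_{i+1}=y_i+\delta_i .$$
Then $y_{m+1}\le3/5$. Let $Y=\{\lfloor By_i\rfloor:i\le m\}$ and $t=\lfloor By_m\rfloor$.

Fix a deterministic strategy. We keep an index $i$, initially $1$, and regard $y_1,\dots,y_i$ as revealed. A cut at $x$ in the interval of $t$ has *threshold* $z=(x+1)/B$. If $z>y_{m+1}$, the cut *overshoots*, and only this fact is revealed. Otherwise $i$ increases by the number of $j\ge i$ with $y_j<z$.

Let $\rho$ be the round in which $i$ reaches $m+1$. Until then the revealed information determines all that the player has seen. Indeed, the interval of $t$ has head $\lfloor By_i\rfloor$, the intervals to its right have no points, and those to its left contain only revealed points.

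We claim that the conditional expected increase of $i$ in a round is at most $1$. The increase is at most
$$1+\sum_{j=i+1}^m\mathbf 1[y_j<z\le y_{m+1}]-\mathbf 1[y_{m+1}<z]. \tag{4}$$
We may assume $z>y_i$. First condition only on $y_1,\dots,y_i$. For $j>i$, write $y_j-y_i=c_j\delta_i$. The $c_j$ are at least $1$ and are independent of $\delta_i$, which is uniform on an interval $(0,r)$. Given the $c_j$,
$$\Pr[y_j<z]=\min\Bigl\{1,\frac{z-y_i}{rc_j}\Bigr\}\le\frac{c_{m+1}}{c_j}\Pr[y_{m+1}<z].$$
Also
$$\sum_{j=i+1}^m\Bigl(\frac{c_{m+1}}{c_j}-1\Bigr)\le\sum_{j=i+1}^m(c_{m+1}-c_j)\le\sum_{l\ge1}\frac{(3/8)^l}{5/8}=\frac{24}{25}.$$
So the expectation of the sum in (4) is at most $\Pr[y_{m+1}<z]$.

The only further information revealed is that $y_{m+1}<e$, where $e>z$ is the least earlier overshooting threshold, or $\infty$. Restricting to this event can only reduce the sum in (4), and it leaves the last indicator unchanged. This proves the claim.

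It follows that $m\Pr[\rho\le T]\le E[\rho\wedge T]$. Since also $T\Pr[\rho>T]\le E[\rho\wedge T]$, we get $E[\rho\wedge T]\ge m-m^2/T$.

Settling $t$ requires a cut at $t$. If $\delta_m>1/B$, the threshold of that cut lies in $(y_m,y_{m+1}]$, so $\tau(t)\ge\rho$. Markov's inequality applied to $\delta_m^{-1/20}$ gives
$$\Pr[\delta_m\le1/B]\le B^{-1/20}\Bigl(\frac{20}{19}\Bigl(\frac83\Bigr)^{1/20}\Bigr)^m\le2^{(2.9m-0.99\lambda)/20}\le2^{-\lambda/1000}.$$
Hence $\operatorname{val}_T(\mu)\ge m-m^2/T-T2^{-\lambda/1000}$. □

**Theorem 8.** *If $2\le k\le\lambda/3$, then $k-1-O(1/\lambda)\le q(n,k)\le k-1$.*

*Proof.* A query of one new vertex finds one new component. After $k-1$ such queries at most one component remains. For the lower bound, apply Lemmas 6 and 7 with $m=k-1$. □

For larger $k$ we nest copies of an optimal distribution for the game on $2^b$ cells.

**Lemma 9.** *Let $\mu$ and $\mu'$ be distributions on $B$ and $B'$ cells, and let $T,T'$ be positive integers. There is a distribution $\mu''$ on $BT^2(B'+1)$ cells with*
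$$\operatorname{val}_{T+T'}(\mu'')\ge\operatorname{val}_T(\mu)-2+\operatorname{val}_{T'}(\mu').$$
*Its hidden set has size $|Y|+|Y'|$, where $Y$ and $Y'$ are drawn independently from $\mu$ and $\mu'$.*

*Proof.* Draw $(Y,t)$ and $(Y',t')$ independently. Refine the first line with $J=T^2$ and $w=B'+1$. Hide $Y^*$ together with a copy of $Y'$ in the last $B'$ cells of the slot of $t$. The target is the copy of $t'$.

Fix a deterministic strategy, and let $\sigma$ be the first round that splits the slot of $t$. Until that slot is split, no point of the copy is a head, so the play agrees with the play against $Y^*$. Put $\rho=(\sigma-1)\wedge T$. Unless an accident occurs at $t$ within $T$ rounds, we have $\rho\ge(\tau(t)\wedge T)-1$ for the induced strategy. Lemma 5 gives
$$E[\rho]\ge\operatorname{val}_T(\mu)-1-T^2/J=\operatorname{val}_T(\mu)-2.$$

Now condition on $Y$, $t$ and the slots. This fixes $\rho$, and $(Y',t')$ still has distribution $\mu'$. The cuts made among the $B'$ inner cells after round $\rho$ form a strategy for the inner game, because the inner heads determine all other heads. The target is not settled by round $\rho$. When it is settled, $t'$ is settled in the inner game. The next $T'$ rounds therefore contribute at least $\operatorname{val}_{T'}(\mu')$ in expectation. □

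**Theorem 10.** *Fix $b\ge2$ and put $\varepsilon_b=(3+4\log b)/b$. Uniformly for $\lambda/4\le k\le n$,*
$$q(n,k)\ge\log k+\bigl(f_b(k/\lambda)-\varepsilon_b\bigr)\lambda-o(\lambda)-O(\log\log k).$$
*The constant in the last term is absolute.*

*Proof.* Put $\kappa=k/\lambda$, and let $\mu$ attain $g=g_b(1+\kappa b)$. Let
$$b'=b+1+4\log b,\qquad T=\lceil\lambda^3+\log k\rceil,\qquad N=\Bigl\lfloor\frac{\lambda-\log(13T^5)}{b'}\Bigr\rfloor .$$
Note that $\log T=O(\log\lambda+\log\log k)$. If $N<1$ or $g<2$, the theorem follows from $q(n,k)\ge\log k$.

Otherwise nest $N$ copies of $\mu$ by Lemma 9, each with time limit $b^2$. The result is a distribution on $B\le2^{b'N}$ cells with $\operatorname{val}_{Nb^2}\ge N(g-2)$. The size of its hidden set is a sum of $N$ independent variables in $[1,2^b]$. Since $\lambda\le4k$ and $b'\ge b+5$, the mean of this size is at most
$$N(1+\kappa b)\le\frac{\lambda+kb}{b'}\le\frac{b+4}{b+5}\,k .$$

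By Chebyshev's inequality, the size exceeds its mean by more than $\lambda^{2/3}$ with probability at most $4^b\lambda^{-1/3}$. Conditioning on the complementary event lowers $\operatorname{val}_{Nb^2}$ by at most $Nb^24^b\lambda^{-1/3}=o(\lambda)$. For large $n$ the size is then always at most
$$m=\min\Bigl\{N2^b,\ \Bigl\lfloor\frac{b+5}{b+6}\,k\Bigr\rfloor\Bigr\}.$$

For large $n$ we have $m\le T$, $Nb^2\le T$, $13BT^5\le\log n$ and $k-m+1\ge k/(b+6)$. Lemma 6 gives $q(n,k)\ge\log k+N(g-2)-o(\lambda)$. Since $g\le b\le b'$, we have
$$N(g-2)\ge\frac{g-2}{b'}\,\lambda-\log(13T^5)-b',\qquad\frac{g-2}{b'}\ge\frac gb-\varepsilon_b .$$
The theorem follows. □

The upper and lower bounds now meet.

**Theorem 11.** *There is a concave nondecreasing function $f:[0,\infty)\to[0,1)$ such that, as $n\to\infty$ and uniformly for $2\le k\le n$,*
$$q(n,k)=\log k+f(k/\lambda)\,\lambda+o(\lambda)+O(\log\log k).$$
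*It has the following properties.*

*(a) $f(\kappa)=\kappa$ for $\kappa\le1/3$.*

*(b) $f_b(\kappa)-\varepsilon_b\le f(\kappa)\le f_b(\kappa)+1/b$ for all $\kappa\ge1/4$ and $b\ge2$.*

*(c) There are constants $c,c'>0$ such that, for $\kappa\ge4$,*
$$\frac{c}{\log^3\kappa}\le1-f(\kappa)\le\frac{c'\log\log\kappa}{\log\kappa}.$$

*Proof.* Fix $\kappa\ge1/4$, take $k=\lceil\kappa\lambda\rceil$, and let $n\to\infty$. Theorems 3 and 10 give, for all $b_1,b_2\ge2$,
$$f_{b_1}(\kappa)-\varepsilon_{b_1}\le\liminf\frac{q(n,k)}{\lambda}\le\limsup\frac{q(n,k)}{\lambda}\le f_{b_2}(\kappa)+\frac1{b_2}.$$
Hence $f(\kappa)=\lim_bf_b(\kappa)$ exists, equals $\lim q(n,k)/\lambda$, and satisfies (b). As a limit of the $f_b$, it is concave and nondecreasing on $[1/4,\infty)$. By Theorem 8 and continuity, $f(\kappa)=\kappa$ on $[1/4,1/3]$. Setting $f(\kappa)=\kappa$ for $\kappa<1/4$ therefore preserves concavity and gives (a).

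Lemma 4, with $b\to\infty$, gives $f(\kappa)\le1-1/(900W^3)+\kappa2^{-W}$. Take $W=\max\{W_0,\lceil2\log\kappa\rceil\}$, with $W_0$ sufficiently large. Then $\kappa2^{-W}\le2^{-W/2}\le1/(1800W^3)$. This proves the left inequality of (c), and by monotonicity $f<1$ everywhere.

For the right inequality, take $b=\lfloor\log\kappa\rfloor$. Let $Y$ consist of all $2^b\le1+\kappa b$ cells, and let $t$ be uniform. After $i$ rounds there are at most $2^i$ intervals, so $\Pr[\tau(t)\le i]\le2^{i-b}$. Thus $g_b(1+\kappa b)\ge b-1$, and (b) gives $f(\kappa)\ge1-1/b-\varepsilon_b$.

It remains to prove the formula for $q$. For $k\le\lambda/4$ it follows from Theorem 8. For larger $k$, the lower bound follows from Theorem 10 and (b), since $b$ is arbitrary. The upper bound follows in the same way from Theorem 3 when $k\le\lambda^2$. When $k>\lambda^2$, it follows from Theorem 2 and (c). □

**Corollary 12.** *As $k\to\infty$ with $n\ge k$, we have $q(n,k)\sim\log k+f(k/\lambda)\lambda$. Moreover, there is a constant $\kappa_0\in[1/3,1)$ with the following property. If $k\to\infty$ and $k/\lambda\to\kappa\in[0,\infty]$, then $q(n,k)\sim\min\{k,\log k+\lambda\}$ if and only if $\kappa\le\kappa_0$ or $\kappa=\infty$.*

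*Proof.* For $k\le\lambda/3$ the first claim follows from Theorem 8. For $k>\lambda/3$ we have $f(k/\lambda)\ge1/3$, so both error terms in Theorem 11 are negligible.

The ratio of $q(n,k)$ to $\min\{k,\log k+\lambda\}$ therefore tends to $1$ if $\kappa\in\{0,\infty\}$, and to $f(\kappa)/\min\{\kappa,1\}$ otherwise. Since $f<1$, the latter limit is $1$ exactly when $f(\kappa)=\kappa$. By concavity and Theorem 11(a), this equation holds on an interval $[0,\kappa_0]$ with $1/3\le\kappa_0<1$. □

## References

1. H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.
2. D. Chakrabarty and H. Liao. Learning partitions using rank queries. arXiv:2409.13092, 2024.
3. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Computer and System Sciences* 55, pp. 441–453, 1997.
4. J. Harviainen and P. Parviainen. Graph reconstruction with a connected components oracle. *Proc. WG*, LIPIcs 376, article 24, 2026.
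5. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association* 58, pp. 13–30, 1963.
6. J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen* 100, pp. 295–320, 1928. (The minimax theorem used in Theorem 3.)
7. W. Shi and D. B. West. Optimal algorithms for finding connected components of an unknown graph. *Proc. COCOON*, 1995.
8. W. Shi and D. B. West. Diagnosis of wiring networks: an optimal randomized algorithm for finding connected components of unknown graphs. *SIAM J. Computing* 28, pp. 1541–1551, 1999.
9. D. E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM J. Computing* 15, pp. 468–477, 1986.
10. A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *Proc. FOCS*, pp. 222–227, 1977.
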